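# Exact Error of the Toeplitz-Whitened Maronna Estimator in Large Dimensional Complex Elliptically Symmetric Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sources in correlated Complex Elliptically Symmetric (CES) noise can be counted by whitening the data with a Toeplitz estimate of the scatter matrix and thresholding the eigenvalues of a Maronna M-estimator. The method rests on a theorem stating that, without sources, the whitened M-estimator approaches a weighted sample covariance matrix in spectral norm. This paper determines when this convergence holds and how large the error is. The dimension is proportional to the sample size $N$, the noise has summable correlations and a positive spectral density, and the textures have average tending to one and do not concentrate near zero. Convergence holds if and only if the largest texture is $o(N/\log N)$. For i.i.d. textures $\tau$ of unit mean, almost sure convergence is therefore equivalent to $\mathbb E[\tau\log(1+\tau)]<\infty$. When the largest texture is $O(N/\log N)$ and the weight function is regular, the error is identified to first order in probability, up to the bias of the Toeplitz estimate. It is the larger of two terms: a deterministic whitening term, given by a variational formula, and the error made when the scatter matrix is known.**

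## I. INTRODUCTION

Many problems in array processing and hyperspectral imaging begin by counting the eigenvalues of a covariance estimate that lie above the noise level. When the dimension $m$ is comparable to the number $N$ of observations, Random Matrix Theory provides this level. If the noise is correlated and impulsive, both effects must be removed first.

Terreaux, Ovarlez and Pascal [1] proposed to do so in two steps. The data are whitened with a Toeplitz estimate $\check{\mathbf C}$ of the scatter matrix $\mathbf C$, and a Maronna M-estimator $\check{\mathbf\Sigma}$ [2] is computed from the result. Their main theorem, built on [3], [4], states that $\|\check{\mathbf\Sigma}-\hat{\mathbf S}\|\to0$ almost surely for pure noise, where $\hat{\mathbf S}$ is a weighted sample covariance matrix. The only condition stated on the textures is that their average tends to one.

The method was extended to data containing sources in [5], [6]. The most recent version [6] also allows sub-Gaussian speckle, but assumes regularly varying textures with tail index greater than two. These theorems give no rate and no necessary condition. Deviation bounds for the whitening step appear in [7] and [8], the latter for textures of size $O(\log m)$ with bounded mean square. For a single time series, the error of the Toeplitz estimate has order $\log m$ [9]. Concentration of the weights of robust estimators, without whitening, is studied in [10], [11]. The closest result with an exact constant is that of Sen and Virág [12], on Toeplitz matrices with independent entries.

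This article replaces the two convergence statements of [1] by first-order asymptotics. It works in the source-free setting of those statements, under assumptions (A1)–(A4) below, and has three main conclusions.

- Each of the two convergences holds if and only if $\max_i\tau_i=o(N/\log N)$. The finite variance assumed in [6] is thus unnecessary, while the condition stated in [1] is insufficient.
- If $\max_i\tau_i=O(N/\log N)$, the error caused by whitening is given by a deterministic formula, to first order in probability and up to the bias of $\check{\mathbf C}$. The formula covers light tails, heavy tails and the critical regime in which convergence fails.
- If, in addition, the weight function is regular, the total error is the maximum of this term and the error made with known $\mathbf C$.

Section II gives the model and the two theorems with their proofs. Section III applies them to i.i.d. textures.

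*Notation:* The spectral and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $K$ denotes constants independent of $N$. For random quantities, $O(\cdot)$ and $o(\cdot)$ hold almost surely (a.s.), while $o_P(\cdot)$ holds in probability. For matrices they refer to the spectral norm. We put $L=\log m$ and $\mathbf e(\theta)=m^{-1/2}(e^{\mathrm ik\theta})_{0\le k<m}$. A continuous $2\pi$-periodic function $s$ defines the Toeplitz matrix
$$\mathbf T(s)=\frac m{2\pi}\int_0^{2\pi}s(\theta)\,\mathbf e(\theta)\mathbf e(\theta)^H\,d\theta .$$
The map $\mathbf T$ preserves order and $\mathbf T(1)=\mathbf I$. The unitary Fourier transform of $\zeta\in L^2(\mathbb R)$ is $\hat\zeta$.

## II. THEORETICAL ASPECTS

### A. Model and Assumptions

The observations are $\mathbf y_i=\sqrt{\tau_i}\,\mathbf C^{1/2}\mathbf x_i$ for $1\le i\le N$, and $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]$.

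**(A1)** We have $c_N=m/N\to c\in(0,1)$. The $\mathbf x_i$ are independent and uniform on the sphere of radius $\sqrt m$ in $\mathbb C^m$.

**(A2)** We have $\mathbf C=\mathbf T(f)$, where $f(\theta)=\sum_kf_ke^{-\mathrm ik\theta}$ is fixed and strictly positive, and $\sum_k|f_k|<\infty$.

**(A3)** The weight function $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing. The function $\phi(x)=xu(x)$ increases strictly to a limit $\phi_\infty\in(1,1/c)$.

**(A4)** The textures $\tau_i>0$ are deterministic and may depend on $N$. Their average $\bar\tau$ tends to one. There are $\tau_->0$ and $\pi_0>1/\phi_\infty$ such that, for large $N$, at least $\pi_0N$ textures are at least $\tau_-$.

The last condition comes from [3]. Random textures are treated by conditioning in Section III. We call $u$ *regular* if $\phi$ is continuously differentiable on $(0,\infty)$ with $\phi'>0$. The function $u(x)=(1+\nu)/(\nu+x)$ used in [1] is regular.

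The error scale is
$$\delta=\|\mathbf w\|_2\sqrt L+\|\mathbf w\|_\infty L,\qquad w_i=\tau_i/N .$$
Since $\|\mathbf w\|_2^2\le\bar\tau\|\mathbf w\|_\infty$, under (A4) $\delta$ is bounded exactly when $\max_i\tau_i=O(N/\log N)$. Likewise, $\delta\to0$ exactly when
$$\frac{\log N}{N}\max_i\tau_i\to0. \tag{1}$$

We use the following standard facts [13]–[15].

- *Bernstein's inequality.* If the $Y_i$ are independent and centered, with sub-exponential norms at most $\eta$, then $\mathbb P(|\sum_iw_iY_i|>K\eta\delta)\le2m^{-5}$.
- *Concentration.* A function of $\mathbf x_i$, or of $\mathbf X$, that is 1-Lipschitz for the Euclidean norm deviates from its mean or median by more than $t$ with probability at most $2e^{-t^2/K}$. Here $K$ is absolute.
- *Extreme eigenvalues.* Fix $\varepsilon>0$. For $n\ge m$ of the vectors $\mathbf x_i$, the spectrum of $\sum\mathbf x_i\mathbf x_i^H$ lies within $\varepsilon N$ of $[(\sqrt n-\sqrt m)^2,(\sqrt n+\sqrt m)^2]$, except with exponentially small probability.

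### B. Signal Whitening

The estimator of [1] sums each diagonal of $N^{-1}\sum_i\mathbf y_i\mathbf y_i^H$ and divides by $m$. Equivalently,
$$\check{\mathbf C}=\mathbf T\Big(\sum_iw_i\,|\mathbf e(\cdot)^H\mathbf C^{1/2}\mathbf x_i|^2\Big). \tag{2}$$
Its bias satisfies
$$b:=\|\mathbb E\check{\mathbf C}-\mathbf C\|\le|\bar\tau-1|\,\|f\|_\infty+\frac2m\sum_{k=1}^{m-1}k|f_k|, \tag{3}$$
which tends to zero under (A2) and (A4).

Its fluctuation is described by a variational problem. Let $h(t)=t-\log(1+t)$ for $t>-1$, and $h=+\infty$ otherwise. For a real square-summable family $\alpha$, set
$$Q(\alpha)=\sup\Big\{\sum_l\alpha_lt_l:\ t\text{ finitely supported},\ \sum_lh(t_l)\le L\Big\}.$$
For a nonnegative Hilbert–Schmidt operator $B$ with eigenvalues $\beta_k$, put $Q^\pm(B)=Q\big(\pm(w_i\beta_k)_{i,k}\big)$.

For a window $\zeta\in L^2(\mathbb R)$, let $B_\zeta$ be the operator on $L^2[0,1]$ with kernel $R_\zeta(t-t')$, where
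$$R_\zeta(t)=\int\zeta(x+t)\overline{\zeta(x)}\,dx=\int e^{\mathrm i\omega t}|\hat\zeta(\omega)|^2d\omega .$$
This operator is nonnegative and has trace $\|\zeta\|_2^2$. With $\mathcal Z$ the unit sphere of $L^2[0,1]$, define
$$\Lambda^\pm=\sup_{\zeta\in\mathcal Z}Q^\pm(B_\zeta),\qquad\kappa_2=\sup_{\zeta\in\mathcal Z}\|B_\zeta\|_F,\qquad\kappa_\infty=\sup_{\zeta\in\mathcal Z}\|B_\zeta\| .$$

The last two numbers are absolute constants. Since $\langle\zeta_1,B_\zeta\zeta_1\rangle=\|\zeta*\zeta_1\|_2^2$, the Cauchy–Schwarz inequality gives $\kappa_\infty=\sup_{\mathcal Z}\|\zeta*\zeta\|_2^2=0.6869\ldots$. This is the square of the constant $0.8288\ldots$ of [12]. The constant window and the bound $\|B_\zeta\|_F^2\le\|B_\zeta\|$ give $1/2\le\kappa_2^2\le\kappa_\infty$.

Lemma 1 below yields $0\le\Lambda^-\le\Lambda^+$ and
$$\max\big\{\kappa_2\|\mathbf w\|_2\sqrt{2L},\ \kappa_\infty\|\mathbf w\|_\infty L\big\}\le\Lambda^+\le\kappa_2\|\mathbf w\|_2\sqrt{2L}+\kappa_\infty\|\mathbf w\|_\infty L. \tag{4}$$
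Thus $\Lambda^+$ always has order $\delta$, and (4) gives its equivalent whenever one of the two terms dominates.

**Theorem 1 (Exact error of $\check{\mathbf C}$).** *Assume (A1) and (A2). For any deterministic nonnegative textures, not all zero,*
$$\|\check{\mathbf C}-\mathbb E\check{\mathbf C}\|=\|f\|_\infty\Lambda^++o_P(\delta), \tag{5}$$
$$\lambda_{\max}\big(\pm\mathbf C^{-1/2}(\check{\mathbf C}-\mathbb E\check{\mathbf C})\mathbf C^{-1/2}\big)=\Lambda^\pm+o_P(\delta). \tag{6}$$
*Almost surely, the left sides are $O(\delta)$ and are at least their leading terms minus $o(\delta)$. In particular, if $\bar\tau\to1$, then $\|\check{\mathbf C}-\mathbf C\|\to0$ a.s. if and only if (1) holds.*

The proof uses three lemmas. The first is a Cramér-type estimate that is uniform in the coefficients.

**Lemma 1.** *The function $Q$ is sublinear and $0\le Q(\alpha)\le\|\alpha\|_2\sqrt{2L}+\|\alpha\|_\infty L$. For $\alpha\ge0$, both $Q(\alpha)$ and $Q(-\alpha)$ are non-decreasing in each $\alpha_l$, and*
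$$Q(\alpha)\ge\max\{Q(-\alpha),\ \|\alpha\|_2\sqrt{2L},\ \|\alpha\|_\infty L\}.$$
*Let $Y=\sum_l\alpha_l(\eta_l-1)$ be a finite sum, where the $\eta_l$ are independent standard exponential variables. Then, for every $\varepsilon>0$,*
$$\mathbb P\big(Y>(1+\varepsilon)Q(\alpha)\big)\le m^{-1-\varepsilon}. \tag{7}$$
*For $\varepsilon\in(0,1)$ and $m\ge m_0(\varepsilon)$,*
$$\mathbb P\big(Y\ge Q(\alpha)-3\varepsilon(\|\alpha\|_2\sqrt L+\|\alpha\|_\infty L)\big)\ge m^{-1+\varepsilon/2}. \tag{8}$$

*Proof.* It suffices to treat finite families $\alpha\neq0$. Sublinearity is clear. Monotonicity holds because the $t_l$ may be taken with the sign of their coefficients. The lower bounds follow from $h(|t|)\le h(t)$ and from $h(t)\le\min(t^2/2,t)$ for $t\ge0$.

We have $\sup_t(yt-h(t))=h(-y)=\log\mathbb Ee^{y(\eta_l-1)}$. Since $t=0$ is strictly feasible, Lagrange duality gives
$$Q(\alpha)=\inf_{x>0}\frac{L+\sum_lh(-x\alpha_l)}{x}.$$
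As $h\ge0$, Chernoff's bound gives (7). The inequality $h(-y)\le y^2/(2(1-|y|))$, valid for $|y|<1$, gives the upper bound on $Q$.

For (8), let $t$ be $1-\varepsilon$ times a maximizer. Then $\sum\alpha_lt_l=(1-\varepsilon)Q(\alpha)$ and $\sum h(t_l)\le(1-\varepsilon)L$. Put $M=L^{1/4}$.

On the indices with $t_l>M$, require $\eta_l\ge1+t_l$. This event has probability $\exp(-(1+o(1))\sum_{t_l>M}h(t_l))$.

On the other indices, change the law of $\eta_l$ to the exponential law of mean $1+t_l$. Under the new law:

- the log-likelihood ratio has mean $\sum_{t_l\le M}h(t_l)$ and variance $\sum_{t_l\le M}t_l^2\le2(1+M)L$;
- the corresponding part of $Y$ has mean $\sum_{t_l\le M}\alpha_lt_l$ and variance at most $(1+M)^2\|\alpha\|_2^2$.

With probability at least $1/2$, both are within two standard deviations of their means. Returning to the original law and using independence, we get
$$\mathbb P\big(Y\ge(1-\varepsilon)Q(\alpha)-2(1+M)\|\alpha\|_2\big)\ge e^{-(1-\varepsilon)L-o(L)},$$
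uniformly in $\alpha$. This implies (8). □

Lemma 1 and the Hoffman–Wielandt inequality give
$$|Q^\pm(B)-Q^\pm(B')|\le2\delta\|B-B'\|_F. \tag{9}$$
Moreover, $Q^\pm(B)$ is a symmetric sublinear function of the eigenvalues of $B$. By Ky Fan's majorization [16], it is therefore sublinear in $B$. These matrix facts extend to operators by finite-rank approximation.

The second lemma reduces the largest eigenvalue of a Toeplitz matrix to finitely many smoothed versions of its symbol. It uses a continuous partition of unity in frequency, in the spirit of the IMS localization formula [17]. For real continuous periodic $s$, put
$$s_\zeta(\theta)=\int s(\theta+\omega/m)\,|\hat\zeta(\omega)|^2d\omega .$$

**Lemma 2.** *For all $\zeta\in\mathcal Z$ and all $\theta$,*
$$s_\zeta(\theta)\le\lambda_{\max}(\mathbf T(s)). \tag{10}$$
*For each $\varepsilon\in(0,1)$, there is a finite set $\mathcal N$ of unit vectors of $L^2[0,1+\varepsilon]$, depending only on $\varepsilon$, such that*
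$$\lambda_{\max}(\mathbf T(s))\le\max_{\zeta\in\mathcal N}\max_\theta s_\zeta(\theta)+4\varepsilon\|s\|_\infty, \tag{11}$$
$$\Lambda^\pm\le\max_{\zeta\in\mathcal N}Q^\pm(B_\zeta)+6\varepsilon\delta. \tag{12}$$
*For $\zeta\in\mathcal N$, the window $\tilde\zeta=\sqrt{1+\varepsilon}\,\zeta((1+\varepsilon)\,\cdot)$ belongs to $\mathcal Z$, and*
$$Q^\pm(B_\zeta)\le(1+\varepsilon)Q^\pm(B_{\tilde\zeta}). \tag{13}$$

*Proof.* Let $\mathbf z(t)=(\zeta(t+k/m))_{0\le k<m}$. The identity
$$s_\zeta(0)=\int_0^{1/m}\mathbf z(t)^H\mathbf T(s)\mathbf z(t)\,dt$$
holds for $s(\theta)=e^{\mathrm ik\theta}$, since both sides equal $R_\zeta(k/m)$. By density it holds for all $s$. As $\int_0^{1/m}\|\mathbf z(t)\|^2dt=1$, this proves (10) at $\theta=0$. Translating $s$ conjugates $\mathbf T(s)$ by a unitary matrix, so (10) holds for all $\theta$.

Fix a smooth $\chi$ supported in $[0,\varepsilon]$ with $\|\chi\|_2=1$. Let $\mathcal K$ be the set of smooth unit windows supported in $[0,1+\varepsilon]$ with $\|\zeta'\|_2^2\le\|\chi'\|_2^2/\varepsilon$. This set is relatively compact in $L^2$. Take for $\mathcal N$ a finite $\varepsilon$-net of $\mathcal K$. Two unit windows at distance at most $\varepsilon$ satisfy $\||\hat\zeta_1|^2-|\hat\zeta_2|^2\|_1\le2\varepsilon$, and hence
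$$\|s_{\zeta_1}-s_{\zeta_2}\|_\infty\le2\varepsilon\|s\|_\infty,\qquad\|B_{\zeta_1}-B_{\zeta_2}\|_F\le2\varepsilon. \tag{14}$$

Given a unit vector $\mathbf z\in\mathbb C^m$, let $\zeta_\theta(t)=\sum_kz_ke^{-\mathrm ik\theta}\chi(t-k/m)$. Its Fourier transform is $\sqrt m\,\mathbf e(\theta+\omega/m)^H\mathbf z\,\hat\chi(\omega)$. Integrating over $[0,2\pi]$ therefore gives
$$\int\|\zeta_\theta\|_2^2\frac{d\theta}{2\pi}=1,\qquad\int\|\zeta_\theta'\|_2^2\frac{d\theta}{2\pi}=\|\chi'\|_2^2,\qquad\int s_{\zeta_\theta}(\theta)\frac{d\theta}{2\pi}=\mathbf z^H\mathbf T(s)\mathbf z .$$
Under the probability measure $\|\zeta_\theta\|_2^2\,d\theta/2\pi$, Markov's inequality shows that $\zeta_\theta/\|\zeta_\theta\|_2\in\mathcal K$ outside a set of measure at most $\varepsilon$. The third identity and (14) now give (11).

For $\zeta\in\mathcal Z$ and $x\in\mathbb R$, define $\zeta_x$ by $\hat\zeta_x(\omega)=\hat\zeta(\omega+x)\hat\chi(\omega)$. This window is smooth and supported in $[0,1+\varepsilon]$, and
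$$\int\|\zeta_x\|_2^2dx=1,\qquad\int\|\zeta_x'\|_2^2dx=\|\chi'\|_2^2,\qquad\int e^{\mathrm ixt}R_{\zeta_x}(t)\,dx=R_\zeta(t).$$
Thus $B_\zeta$ is an integral of operators unitarily equivalent to the $B_{\zeta_x}$, and $Q^\pm(B_\zeta)\le\int Q^\pm(B_{\zeta_x})dx$. The same Markov argument, with (9) and (14), gives (12).

Finally, $B_\zeta$ is a compression of the operator with the same kernel on $L^2[0,1+\varepsilon]$. That operator is unitarily equivalent to $(1+\varepsilon)B_{\tilde\zeta}$. Monotonicity in the eigenvalues gives (13). □

The third lemma removes the correlation. Let $m\rho_i^2$ be Gamma$(m,1)$ variables, independent of each other and of $\mathbf X$. Then the vectors $\mathbf n_i=\rho_i\mathbf x_i$ are standard complex Gaussian. From now on, put
$$s(\theta)=\sum_iw_i\big(|\mathbf e(\theta)^H\mathbf C^{1/2}\mathbf x_i|^2-\mathbf e(\theta)^H\mathbf C\mathbf e(\theta)\big),\qquad\xi(\theta)=\sum_iw_i\big(|\mathbf e(\theta)^H\mathbf n_i|^2-1\big),$$
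so that $\check{\mathbf C}-\mathbb E\check{\mathbf C}=\mathbf T(s)$. The discretization in $\theta$ below follows [7].

**Lemma 3.** *(i) Let $\mathbf U$ have columns $\mathbf e(\theta)/\sqrt2$, $\theta\in\Theta$, and let $\mathbf F=\operatorname{diag}(f(\theta))_{\theta\in\Theta}$. For each $r>0$, $\|\mathbf C^r\mathbf U-\mathbf U\mathbf F^r\|\to0$ uniformly over the sets with $|\Theta|\le4m/\sqrt L$ and $\|\mathbf U\|\le1$.*

*(ii) Almost surely, $\|\xi\|_\infty\le K\delta$ for large $N$, and $\|s-f\xi\|_\infty=o(\delta)$.*

*Proof.* (i) If $f$ is a trigonometric polynomial of degree $d$, then $\mathbf{CU}-\mathbf{UF}$ vanishes outside its first and last $d$ rows. Its entries are $O(m^{-1/2})$, so its squared Hilbert–Schmidt norm is $O(|\Theta|/m)$. Uniform approximation of $f$ gives the case $r=1$. Integer powers follow by induction. Other powers follow by polynomial approximation on $[\min f,\max f]$.

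(ii) Work first on a regular grid of $m^2$ points, where Bernstein's inequality and a union bound give summable failure probabilities. We obtain $|\xi|\le K\delta$ directly.

By (i), $\|\mathbf C^{1/2}\mathbf e(\theta)-\sqrt{f(\theta)}\,\mathbf e(\theta)\|\to0$ uniformly. Linear forms of $\mathbf x_i$ are sub-Gaussian, so $|\mathbf e^H\mathbf C^{1/2}\mathbf x_i|^2-f|\mathbf e^H\mathbf x_i|^2$ has sub-exponential norm $o(1)$. Hence $s=f\xi^\circ+o(\delta)$ on the grid, where $\xi^\circ=\sum_iw_i(|\mathbf e^H\mathbf x_i|^2-1)$. Moreover,
$$\xi-\xi^\circ=\sum_iw_i(\rho_i^2-1)(|\mathbf e^H\mathbf x_i|^2-1)+\sum_iw_i(\rho_i^2-1).$$
The variables $\rho_i^2-1$ have sub-exponential norm $O(m^{-1/2})$. The second sum is thus $o(\delta)$, and $\max_i|\rho_i^2-1|\to0$. Bernstein's inequality, conditionally on the $\rho_i$, shows that the first sum is also $o(\delta)$.

Both $s$ and $\xi$ are trigonometric polynomials of degree less than $m$, so $\|s'\|_\infty\le m\|s\|_\infty$ and $\|\xi'\|_\infty\le m\|\xi\|_\infty$. Together with the uniform continuity of $f$, this extends the bounds to all $\theta$. □

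*Proof of Theorem 1.* We first show that, for $p=1$ and for $p=f$,
$$\lambda_{\max}(\pm\mathbf T(p\xi))=\|p\|_\infty\Lambda^\pm+o_P(\delta), \tag{15}$$
with the lower bound holding almost surely. Fix $\varepsilon\in(0,1)$ and the set $\mathcal N$ of Lemma 2.

For a fixed unit window $\zeta$, the uniform continuity of $p$ and Lemma 3 give $\|(p\xi)_\zeta-p\,\xi_\zeta\|_\infty=o(\delta)$. Put $\mathbf D_\theta=\operatorname{diag}(e^{\mathrm ik\theta})_k$. Then
$$\xi_\zeta(\theta)=\sum_iw_i\big(\mathbf n_i^H\mathbf D_\theta\mathbf M_\zeta\mathbf D_\theta^H\mathbf n_i-1\big),\qquad\mathbf M_\zeta=\int\mathbf e(\omega/m)\mathbf e(\omega/m)^H|\hat\zeta(\omega)|^2d\omega .$$
The matrix $\mathbf M_\zeta$ has trace one, and diagonalizing it puts $\xi_\zeta(\theta)$ in the form of Lemma 1. Its entries are $R_\zeta((j-k)/m)/m$. It therefore has the same nonzero eigenvalues as a step-kernel operator that tends to $B_\zeta$ in Hilbert–Schmidt norm. By (9),
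$$Q^\pm(\mathbf M_\zeta)=Q^\pm(B_\zeta)+o(\delta).$$

*Upper bound.* Apply (7) to $\pm\xi_\zeta(\theta)$ for $\zeta\in\mathcal N$ and $\theta$ in a regular grid of $\lceil mL\rceil$ points. The failure probability is $O(Lm^{-\varepsilon})$. Since $\|\xi_\zeta'\|_\infty\le Km\delta$, passing to all $\theta$ costs $o(\delta)$. By (11) and (13), with probability tending to one,
$$\lambda_{\max}(\pm\mathbf T(p\xi))\le\|p\|_\infty\Lambda^\pm+K\varepsilon\delta,$$
where $K$ does not depend on $\varepsilon$.

*Lower bound.* By (12) and (13), some $\zeta\in\mathcal N$ satisfies $Q^\pm(B_{\tilde\zeta})\ge\Lambda^\pm-8\varepsilon\delta$. This window may depend on $N$, but it ranges over a fixed finite set.

Let $\mathbf P$ be the projector onto the span of the orthonormal vectors $\mathbf e(2\pi l/m)$, $|l|\le L$. For $2|\omega|+1\le|l|\le m/2$ we have $|\mathbf e(2\pi l/m)^H\mathbf e(\omega/m)|\le K/|l|$. Thus $\|(\mathbf I-\mathbf P)\mathbf e(\omega/m)\|\to0$ for each $\omega$. By dominated convergence, $\mathbf M'=\mathbf P\mathbf M_{\tilde\zeta}\mathbf P$ satisfies $\|\mathbf M'-\mathbf M_{\tilde\zeta}\|_F\to0$. Put
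$$Y(\theta)=\sum_iw_i\big(\mathbf n_i^H\mathbf D_\theta\mathbf M'\mathbf D_\theta^H\mathbf n_i-\operatorname{tr}\mathbf M'\big).$$
Applying (7) with parameter $2$ to $\pm(Y-\xi_{\tilde\zeta})$ shows that $Y-\xi_{\tilde\zeta}=o(\delta)$ uniformly over the $m$ Fourier frequencies $2\pi l/m$.

Fix an arc on which $p\ge(1-\varepsilon)\|p\|_\infty$. For large $m$, it contains at least $m/L^2$ Fourier frequencies whose indices are more than $2L$ apart modulo $m$. The corresponding $Y(\theta)$ are independent, since they involve disjoint sets of Fourier coordinates of the $\mathbf n_i$. By (8), one of them satisfies $\pm Y(\theta)\ge Q^\pm(\mathbf M')-3\varepsilon\delta$, except with probability at most $\exp(-m^{\varepsilon/2}/L^2)$. This is summable. By (9) and (10), almost surely for large $N$,
$$\lambda_{\max}(\pm\mathbf T(p\xi))\ge\|p\|_\infty\Lambda^\pm-K\varepsilon\delta .$$
This proves (15). Taking $p=f$ and using Lemma 3 and $\Lambda^-\le\Lambda^+$ gives (5), with its almost sure bounds.

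*Sparse form of the error.* We now use the thresholding device of [12]. Let $\theta_j=\pi j/m$ for $0\le j<2m$. For any trigonometric polynomial $q$ of degree less than $m$, exact quadrature gives
$$\mathbf T(q)=\frac12\sum_jq(\theta_j)\,\mathbf e(\theta_j)\mathbf e(\theta_j)^H. \tag{16}$$
Let $\Theta=\{\theta_j:|\xi(\theta_j)|>\delta L^{-1/4}\}$. Each $\xi(\theta_j)$ has variance $\|\mathbf w\|_2^2\le\delta^2/L$, so $\mathbb P(\theta_j\in\Theta)\le L^{-1/2}$. The variables with even $j$ are independent, and so are those with odd $j$. By Hoeffding's inequality, $|\Theta|\le4m/\sqrt L$ almost surely for large $N$.

Take $\mathbf U,\mathbf F$ as in Lemma 3. Formula (16) with $q=1$ shows that $\|\mathbf U\|\le1$. Define
$$\mathbf E=\mathbf U\,\mathbf\Xi\,\mathbf U^H,\qquad\mathbf\Xi=\operatorname{diag}(\xi(\theta))_{\theta\in\Theta}.$$
By (16) and Lemma 3(ii), $\mathbf T(\xi)=\mathbf E+o(\delta)$ and $\mathbf T(s)=\mathbf{UF\Xi U}^H+o(\delta)$. Lemma 3(i) then yields
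$$\check{\mathbf C}-\mathbb E\check{\mathbf C}=\mathbf C^{1/2}\mathbf E\mathbf C^{1/2}+o(\delta),\qquad\mathbf C^{1/4}\mathbf E-\mathbf E\mathbf C^{1/4}=o(\delta). \tag{17}$$
Hence (6), with its almost sure bounds, follows from (15) with $p=1$. The last assertion follows from (3) and (4). □

### C. Robust Estimation After Whitening

Let $\check{\mathbf\Sigma}$ and $\hat{\mathbf\Sigma}$ be the positive definite solutions of
$$\mathbf\Sigma=\frac1N\sum_{i=1}^Nu\Big(\frac1m\mathbf r_i^H\mathbf\Sigma^{-1}\mathbf r_i\Big)\mathbf r_i\mathbf r_i^H \tag{18}$$
for $\mathbf r_i=\check{\mathbf C}^{-1/2}\mathbf y_i$ and $\mathbf r_i=\mathbf C^{-1/2}\mathbf y_i$ respectively. As observed in [1],
$$\check{\mathbf\Sigma}=\mathbf A\hat{\mathbf\Sigma}\mathbf A^H,\qquad\mathbf A=\check{\mathbf C}^{-1/2}\mathbf C^{1/2}. \tag{19}$$
Existence and uniqueness, almost surely for large $N$, are part of the proof below. The comparison matrix is that of [1], [3], and is defined as follows.

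- Let $g(x)=x/(1-c_N\phi(x))$, $v=u\circ g^{-1}$ and $\psi(x)=xv(x)$.
- Let $\gamma$ be the unique positive solution of $\displaystyle\frac1N\sum_i\frac{\psi(\tau_i\gamma)}{1+c_N\psi(\tau_i\gamma)}=1$.
- Let $a_i=\tau_iv(\tau_i\gamma)$ and $\displaystyle\hat{\mathbf S}=\frac1N\sum_ia_i\mathbf x_i\mathbf x_i^H$.

Set $\mu=N^{-1}\sum_ia_i$ and $\sigma^2=c_NN^{-1}\sum_ia_i^2$. For $\lambda>-1$, define
$$\Psi(\lambda)=\frac{\mu|\lambda|}{2(1+\lambda)}+\sqrt{\frac{\mu^2\lambda^2}{4(1+\lambda)^2}+\sigma^2\Big(1-\frac1{\sqrt{1+\lambda}}\Big)^2}.$$
The whitening term is the deterministic number
$$W=\max\{\Psi(\Lambda^+),\Psi(-\Lambda^-)\}.$$

**Theorem 2 (Exact error of $\check{\mathbf\Sigma}$).** *Assume (A1)–(A4).*

*(a) If (1) holds, then $\|\check{\mathbf\Sigma}-\hat{\mathbf S}\|\to0$ a.s. If (1) fails, then $\limsup\|\check{\mathbf\Sigma}-\hat{\mathbf S}\|>0$ a.s.*

*(b) If $\max_i\tau_i=O(N/\log N)$, then $\delta/K\le W\le K\delta$ for large $N$, and*
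$$\|\check{\mathbf\Sigma}-\hat{\mathbf\Sigma}\|=W+o_P(\delta)+O(b). \tag{20}$$

*(c) If, in addition to the hypothesis of (b), $u$ is regular, then $\|\hat{\mathbf\Sigma}-\hat{\mathbf S}\|=O(\sqrt{L/N})$ and*
$$\|\check{\mathbf\Sigma}-\hat{\mathbf S}\|=\max\big\{W,\ \|\hat{\mathbf\Sigma}-\hat{\mathbf S}\|\big\}+o_P(\delta)+O(b). \tag{21}$$
*Almost surely, the maximum has exact order $\delta$. It equals $W$ for large $N$ if $N^{-1}\sum_i\tau_i^2\to\infty$, or if $c<c_*$, where $c_*>0$ depends only on $u$, $\tau_-$ and $\pi_0$.*

When $\delta\to0$, expanding $\Psi$ at zero gives
$$W=(1+o(1))\,\Gamma\Lambda^+,\qquad\Gamma=\tfrac12\big(\mu+\sqrt{\mu^2+\sigma^2}\big). \tag{22}$$

Two more lemmas are needed. The first is an auxiliary bound for known $\mathbf C$, of the kind obtained in [10], [11]. It uses the leave-one-out fixed point equation of [3].

**Lemma 4.** *Almost surely for large $N$, the matrix $\hat{\mathbf\Sigma}$ exists and is unique, and $\mu$, $\sigma$ and the eigenvalues of $\hat{\mathbf S}$ lie in $[1/K,K]$. Moreover,*
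$$\hat{\mathbf\Sigma}-\hat{\mathbf S}=N^{-1}\mathbf X\operatorname{diag}(\mathbf\Delta)\mathbf X^H,\qquad\|\mathbf\Delta\|_\infty\to0.$$
*If $u$ is regular, then $\|\mathbf\Delta\|_2\le K$ and $\|\mathbf\Delta\|_\infty\le K_0\sqrt{L/m}$. For $c\le1/(2\phi_\infty)$, one can choose $K_0$ depending only on $u,\tau_-,\pi_0$, and such that $\mu\ge1/K_0$.*

*Proof. Uniqueness.* Let $\mathbf\Sigma_1,\mathbf\Sigma_2$ be solutions, and suppose that the least $\lambda$ with $\mathbf\Sigma_1\preceq\lambda\mathbf\Sigma_2$ exceeds one. The function $u$ is non-increasing, and $u(x/\lambda)<\lambda u(x)$ for $x>0$. Since the $\mathbf x_i$ span $\mathbb C^m$, equation (18) gives $\mathbf\Sigma_1\prec\lambda\mathbf\Sigma_2$, a contradiction. By symmetry, $\mathbf\Sigma_1=\mathbf\Sigma_2$.

*Preliminary bounds.* Fix $\pi_1\in(1/\phi_\infty,\pi_0)$. By Markov's inequality, there is a constant $\tau_+$ such that $\mathcal G=\{i:\tau_-\le\tau_i\le\tau_+\}$ has at least $\pi_1N$ elements.

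The equation for $\gamma$ reads $N^{-1}\sum_i\phi(g^{-1}(\tau_i\gamma))=1$, and $(1-c_N\phi_\infty)x\le g^{-1}(x)\le x$. Therefore
$$\pi_1\phi\big((1-c_N\phi_\infty)\tau_-\gamma\big)\le1\le u(0)\bar\tau\gamma,$$
so $\gamma\in[1/K,K]$.

The function $\psi$ is bounded and strictly increasing. Put $a_j(x)=\tau_jv(\tau_jx)=\psi(\tau_jx)/x$. As $a_j(x)$ is non-increasing and $xa_j(x)$ is increasing, $\log a_j$ is 1-Lipschitz in $\log x$. On $[\gamma/4,4\gamma]$, these functions are thus bounded by $K$ and $K$-Lipschitz, and they are at least $1/K$ for $j\in\mathcal G$. This gives the bounds on $\mu$ and $\sigma$.

For $\mathbf d\in[\gamma/4,4\gamma]^N$, let $\mathbf S(\mathbf d)=N^{-1}\sum_ja_j(d_j)\mathbf x_j\mathbf x_j^H$, and let $\mathbf S_i(\mathbf d)$ omit the term $j=i$. Let $\Omega$ be the event
$$\|\mathbf X\|^2\le KN,\qquad\frac1N\sum_{j\in\mathcal G\setminus\{i\}}\mathbf x_j\mathbf x_j^H\succeq\frac{\mathbf I}{K}\quad\text{for all }i.$$
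Since $\pi_1>c$, its complement has exponentially small probability. On $\Omega$, all the matrices $\mathbf S(\mathbf d)$ and $\mathbf S_i(\mathbf d)$ have spectrum in $[1/K,K]$. When conditioning on $(\mathbf x_j)_{j\ne i}$, we use only the resulting bounds that do not involve $\mathbf x_i$.

The map $H_i(\mathbf d)=m^{-1}\mathbf x_i^H\mathbf S_i(\mathbf d)^{-1}\mathbf x_i$ is continuous and order-preserving. If $H(\mathbf d)=\mathbf d$, the Sherman–Morrison formula gives
$$\frac{\tau_i}{m}\mathbf x_i^H\mathbf S(\mathbf d)^{-1}\mathbf x_i=\frac{\tau_id_i}{1+c_N\psi(\tau_id_i)}=g^{-1}(\tau_id_i).$$
Hence $\mathbf S(\mathbf d)=\hat{\mathbf\Sigma}$, and it remains to locate a fixed point.

*The first iterate.* Put $\hat{\mathbf S}_i=\mathbf S_i(\gamma\mathbf1)$, $\mathbf q=H(\gamma\mathbf1)$ and $\bar q=m^{-1}\operatorname{tr}\hat{\mathbf S}^{-1}$. On $\Omega$, $|\operatorname{tr}\hat{\mathbf S}_i^{-1}-\operatorname{tr}\hat{\mathbf S}^{-1}|\le K$. Concentration in $\mathbf x_i$ gives
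$$\mathbb P\big(\Omega,\ |q_i-\bar q|>t+K/m\big)\le2e^{-mt^2/K}. \tag{23}$$
Thus $\|\mathbf q-\bar q\mathbf1\|_\infty\le K\sqrt{L/m}$ a.s. for large $N$, and $\mathbb E[\|\mathbf q-\bar q\mathbf1\|_2^2\mathbb 1_\Omega]\le K$.

By the resolvent identity, $\hat{\mathbf S}^{-1}$ and $m^{-1}\mathbf X^H\hat{\mathbf S}^{-1}\mathbf X$ are $K/\sqrt N$-Lipschitz functions of $\mathbf X\in\Omega$, for Hilbert–Schmidt norms. The diagonal entries of the second matrix are $q_i/(1+c_Na_iq_i)$. Consequently $\|\mathbf q-\bar q\mathbf1\|_2$ is also $K/\sqrt N$-Lipschitz on $\Omega$.

This norm is bounded by a constant on a subset of $\Omega$ of probability at least $1/2$. By concentration, $\mathbf X$ lies within distance $\sqrt N$ of that subset, except with exponentially small probability. So $\|\mathbf q-\bar q\mathbf1\|_2\le K$ a.s. for large $N$.

The identity $\operatorname{tr}(\hat{\mathbf S}^{-1}\hat{\mathbf S})=m$ reads $N^{-1}\sum_ia_iq_i/(1+c_Na_iq_i)=1$. Subtracting the equation for $\gamma$ gives
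$$\sum_i\frac{a_i(q_i-\gamma)}{(1+c_Na_iq_i)(1+c_Na_i\gamma)}=0.$$
The coefficients of $q_i-\gamma$ are positive and bounded, with sum at least $N/K$. By Cauchy–Schwarz, $|\bar q-\gamma|\le K/\sqrt N$. Therefore
$$\|\mathbf q-\gamma\mathbf1\|_2\le K,\qquad\|\mathbf q-\gamma\mathbf1\|_\infty\le K\sqrt{L/m}. \tag{24}$$

*The second iterate.* Let $\mathbf z_i=(N^{-1/2}\mathbf x_j^H\hat{\mathbf S}_i^{-1}\mathbf x_i)_{j\ne i}$. This is the image of $\mathbf x_i$ under an independent matrix whose norm is bounded on $\Omega$. So $\|\mathbf z_i\|_4$ is $K$-Lipschitz in $\mathbf x_i$, with conditional mean at most $KN^{1/4}$. It follows that $\max_i\|\mathbf z_i\|_4\le KN^{1/4}$ a.s. for large $N$. A second-order resolvent expansion and (24) give
$$|H_i(\mathbf q)-q_i|\le\frac Km\|\mathbf q-\gamma\mathbf1\|_2\|\mathbf z_i\|_4^2+K\|\mathbf q-\gamma\mathbf1\|_\infty^2\le\frac K{\sqrt N}. \tag{25}$$

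*The fixed point.* For $\lambda\in(1,2]$, let $\eta(\lambda)$ be the minimum of $\psi(\lambda x)-\psi(x)$ over $[\tau_-\gamma/4,2\tau_+\gamma]$. For $\mathbf d=\mathbf q$ and $\mathbf d=\mathbf q/\lambda$, the indices in $\mathcal G$ give
$$\lambda\mathbf S_i(\lambda\mathbf d)\succeq\big(1+\eta(\lambda)/K\big)\mathbf S_i(\mathbf d),\qquad\text{so}\qquad H(\lambda\mathbf d)\le\frac{\lambda H(\mathbf d)}{1+\eta(\lambda)/K}.$$
If $\sqrt N\,\eta(\lambda)$ exceeds a large enough constant, (25) implies $H(\lambda\mathbf q)\le\lambda\mathbf q$ and $H(\mathbf q/\lambda)\ge\mathbf q/\lambda$. Monotone iteration then gives a fixed point $\mathbf d$ between $\mathbf q/\lambda$ and $\lambda\mathbf q$. Put $\Delta_i=a_i(d_i)-a_i$.

Since $c_N\to c$, we have $\liminf\eta(\lambda)>0$ for each fixed $\lambda>1$. Hence $\|\mathbf\Delta\|_\infty\to0$. If $u$ is regular, then $\eta(\lambda)\ge(\lambda-1)/K$. We may then take $\lambda=1+K/\sqrt N$, and (24) gives the stated bounds on $\mathbf\Delta$.

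Finally, for $c\le1/(2\phi_\infty)$, the constants in the preliminary bounds and in (23) do not depend on $c$. In the regular case $d_i-\gamma=q_i-\bar q+O(N^{-1/2})$ uniformly in $i$, so $K_0$ can also be chosen independent of $c$. □

The matrices $\check{\mathbf C}$ and $\hat{\mathbf S}$ are built from the same data. The next lemma handles this dependence by a bound that is uniform over all small sets of frequencies. Its proof is the covering argument used for restricted isometries [18].

**Lemma 5.** *Let $k_N=o(N)$. For $\Theta\subset\{\theta_0,\dots,\theta_{2m-1}\}$, let the columns of $\mathbf V$ be an orthonormal basis of $\operatorname{span}\{\mathbf e(\theta):\theta\in\Theta\}$, and put*
$$\mathbf G=\big[\mathbf V,\ \sigma^{-1}(\hat{\mathbf S}-\mu\mathbf I)\mathbf V\big].$$
*Let $\mathbf X_J$ contain the columns of $\mathbf X$ indexed by $J$. Almost surely, uniformly over $|\Theta|,|J|\le k_N$,*
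$$\|\mathbf G^H\mathbf G-\mathbf I\|\to0,\qquad\|\mathbf G^H\mathbf X_J\|=o(\sqrt N).$$

*Proof.* We have $m^{-1}\operatorname{tr}\hat{\mathbf S}=\mu$. By concentration, $m^{-1}\mathbf x_i^H\hat{\mathbf S}_i\mathbf x_i=\mu+o(1)$ uniformly in $i$. Hence
$$\frac1m\operatorname{tr}\hat{\mathbf S}^2=\frac1N\sum_ia_i\Big(\frac1m\mathbf x_i^H\hat{\mathbf S}_i\mathbf x_i+c_Na_i\Big)=\mu^2+\sigma^2+o(1),$$
and deviations of fixed size have exponentially small probability.

The law of $\mathbf X$ is unchanged by left multiplication with an independent Haar unitary matrix $\mathbf O$. Condition on $\mathbf X\in\Omega$, and fix unit vectors $\mathbf z$ in the range of $\mathbf V$ and $\mathbf z'\in\mathbb C^J$. The vector $\mathbf o=\mathbf O^H\mathbf z$ is uniform on the unit sphere. The four quantities
$$\mathbf o^H(\hat{\mathbf S}-\mu\mathbf I)\mathbf o,\qquad\mathbf o^H(\hat{\mathbf S}-\mu\mathbf I)^2\mathbf o,\qquad\frac{\mathbf o^H\mathbf X_J\mathbf z'}{\sqrt N},\qquad\frac{\mathbf o^H\hat{\mathbf S}\mathbf X_J\mathbf z'}{\sqrt N}$$
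are $K$-Lipschitz in $\mathbf o$. Their means are $0$, $\sigma^2+o(1)$, $0$ and $0$. Each deviates from its mean by more than $t$ with probability at most $4e^{-mt^2/K}$.

There are $e^{o(N)}$ pairs $(\Theta,J)$, and $1/4$-nets for $\mathbf z$ and $\mathbf z'$ have $e^{O(k_N)}$ points. A union bound and the Borel–Cantelli lemma finish the proof. □

*Proof of Theorem 2.* By (2), $\check{\mathbf C}$ dominates the estimator built with the textures $\tau_-\mathbb 1_{i\in\mathcal G}$. The mean of that estimator is at least $\pi_1\tau_-(\min f)\mathbf I$, and its fluctuation tends to zero by Theorem 1. So $\check{\mathbf C}\succeq\mathbf I/K$ a.s. for large $N$. By (19) and Lemma 4, $\check{\mathbf\Sigma}$ exists and is unique.

*Part (b).* Here $\delta$ is bounded. By (17),
$$\check{\mathbf C}=\mathbf C^{1/2}(\mathbf I+\mathbf E)\mathbf C^{1/2}+o(\delta)+O(b).$$
The spectrum of $\mathbf I+\mathbf E$ therefore lies in $[1/K,K]$, and (6) gives $\Lambda^-\le1-1/K$. On compact subsets of $(-1,\infty)$, the function $\Psi$ is Lipschitz and comparable to $|\lambda|$, uniformly in $N$. With (4), this gives $\delta/K\le W\le K\delta$.

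We next compute $\mathbf A$. If $\mathbf P_1,\mathbf P_2\succeq\mathbf I/K$, then any matrix $\mathbf B$ satisfies
$$\|\mathbf B\|=\Big\|\int_0^\infty e^{-t\mathbf P_1}(\mathbf P_1\mathbf B+\mathbf B\mathbf P_2)e^{-t\mathbf P_2}dt\Big\|\le K\|\mathbf P_1\mathbf B+\mathbf B\mathbf P_2\|. \tag{26}$$
Let $\mathbf R=(\mathbf I+\mathbf E)^{1/2}$. The commutator $\mathbf B=\mathbf R\mathbf C^{1/4}-\mathbf C^{1/4}\mathbf R$ satisfies $\mathbf{RB}+\mathbf{BR}=\mathbf E\mathbf C^{1/4}-\mathbf C^{1/4}\mathbf E$. It is therefore $o(\delta)$, by (17) and (26).

The positive matrix $\mathbf H=\mathbf C^{1/4}\mathbf R\mathbf C^{1/4}$ then satisfies
$$\mathbf H=\mathbf C^{1/2}\mathbf R+o(\delta),\qquad\mathbf H^2=\check{\mathbf C}+o(\delta)+O(b).$$
Apply (26) to $\check{\mathbf C}^{1/2}-\mathbf H$, with $\mathbf P_1=\check{\mathbf C}^{1/2}$ and $\mathbf P_2=\mathbf H$. This gives $\check{\mathbf C}^{1/2}=\mathbf C^{1/2}\mathbf R+o(\delta)+O(b)$, and so
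$$\mathbf A=\mathbf I+\mathbf Z+o(\delta)+O(b),\qquad\mathbf Z=(\mathbf I+\mathbf E)^{-1/2}-\mathbf I=O(\delta).$$
Since $\|\hat{\mathbf\Sigma}-\hat{\mathbf S}\|\to0$, equation (19) becomes
$$\check{\mathbf\Sigma}-\hat{\mathbf\Sigma}=\mathbf Z\hat{\mathbf S}+\hat{\mathbf S}\mathbf Z+\mathbf Z\hat{\mathbf S}\mathbf Z+o(\delta)+O(b).$$

Apply Lemma 5 to the random set $\Theta$ that defines $\mathbf E$. Choose $\mathbf V$ to consist of eigenvectors of $\mathbf E$, with eigenvalues $\lambda_k$. Then $\mathbf Z=\mathbf{VDV}^H$, where $\mathbf D=\operatorname{diag}((1+\lambda_k)^{-1/2}-1)$. Since $\mathbf V^H\hat{\mathbf S}\mathbf V=\mu\mathbf I+o(1)$,
$$\check{\mathbf\Sigma}-\hat{\mathbf\Sigma}=\mathbf M_1+o(\delta)+O(b),\qquad\mathbf M_1=\mathbf G\begin{pmatrix}\mu(2\mathbf D+\mathbf D^2)&\sigma\mathbf D\\ \sigma\mathbf D&\mathbf0\end{pmatrix}\mathbf G^H. \tag{27}$$
The middle matrix splits into $2\times2$ blocks, and the $k$-th block has norm $\Psi(\lambda_k)$. The function $\Psi$ decreases on $(-1,0]$, vanishes at $0$ and increases on $[0,\infty)$. As $\mathbf G^H\mathbf G=\mathbf I+o(1)$,
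$$\|\mathbf M_1\|=\max\{\Psi(\lambda_{\max}(\mathbf E)),\Psi(\lambda_{\min}(\mathbf E))\}+o(\delta).$$
By Theorem 1 and (17),
$$\|\mathbf M_1\|=W+o_P(\delta),\qquad\|\mathbf M_1\|\ge W-o(\delta)\ \text{ a.s.} \tag{28}$$
This proves (20).

*Part (a).* If (1) holds, then $\|\mathbf A-\mathbf I\|\to0$ by Theorem 1. Convergence follows from (19) and Lemma 4.

Otherwise, $\delta$ tends to a limit in $(0,\infty]$ along a deterministic subsequence. If the limit is finite, (27), (28) and Lemma 4 keep $\|\check{\mathbf\Sigma}-\hat{\mathbf S}\|$ away from zero along it.

If the limit is infinite, then $\|\check{\mathbf C}\|\to\infty$ a.s. along the subsequence, by Theorem 1. Equation (19) gives
$$\lambda_{\min}(\check{\mathbf\Sigma})\,\|\check{\mathbf C}\|\le\|\check{\mathbf C}^{1/2}\check{\mathbf\Sigma}\check{\mathbf C}^{1/2}\|=\|\mathbf C^{1/2}\hat{\mathbf\Sigma}\mathbf C^{1/2}\|\le K.$$
Thus $\lambda_{\min}(\check{\mathbf\Sigma})\to0$, whereas $\lambda_{\min}(\hat{\mathbf S})\ge1/K$.

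*Part (c).* Lemma 4 gives $\|\hat{\mathbf\Sigma}-\hat{\mathbf S}\|\le K\sqrt{L/N}\le K\delta$. Let $J=\{i:|\Delta_i|>L^{1/4}/\sqrt N\}$. Since $\|\mathbf\Delta\|_2\le K$, we have $|J|\le KN/\sqrt L$, and
$$\hat{\mathbf\Sigma}-\hat{\mathbf S}=\mathbf M_2+o(\sqrt{L/N}),\qquad\mathbf M_2=N^{-1}\mathbf X_J\operatorname{diag}(\mathbf\Delta_J)\mathbf X_J^H.$$
Both $\mathbf M_1$ and $\mathbf M_2$ are Hermitian and $O(\delta)$. Lemma 5 gives $\mathbf M_1\mathbf M_2=o(\delta^2)$. Hence, for each fixed $k$,
$$(\mathbf M_1+\mathbf M_2)^{2k}=\mathbf M_1^{2k}+\mathbf M_2^{2k}+o(\delta^{2k}).$$
The norm of $\mathbf M_1^{2k}+\mathbf M_2^{2k}$ lies between $\max_j\|\mathbf M_j\|^{2k}$ and twice that number. Taking roots and letting $k\to\infty$ gives
$$\|\mathbf M_1+\mathbf M_2\|=\max\{\|\mathbf M_1\|,\|\mathbf M_2\|\}+o(\delta).$$
Together with (27) and (28), this proves (21).

If $N^{-1}\sum_i\tau_i^2\to\infty$, then $\sqrt{L/N}=o(\delta)$, so the maximum equals $W$ for large $N$.

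Finally, let $c\le1/(2\phi_\infty)$. The sub-Gaussian operator norm bound [13] and a union bound over the $e^{o(N)}$ possible sets $J$ give $\|\mathbf X_J\|^2\le K_1m$ a.s. for large $N$, with $K_1$ absolute. Therefore
$$\|\hat{\mathbf\Sigma}-\hat{\mathbf S}\|\le(K_0K_1\sqrt c+o(1))\sqrt{L/N}.$$
On the other hand, (4) and $\kappa_2^2\ge1/2$ give
$$W\ge\Psi\big(\bar\tau\sqrt{L/N}\big)\ge(K_0^{-1}-o(1))\sqrt{L/N}.$$
It suffices to take $c_*=\min\{1/(2\phi_\infty),\,K_0^{-4}K_1^{-2}\}$. □

A single observation can destroy the convergence. Take $\tau_1=xN/\log N$ with $x>0$, and let all other textures equal one. Then (A4) holds, and (4) gives $\Lambda^+\to\kappa_\infty x$. The constraint $t_l>-1$ limits the contribution of $w_1$ to $\Lambda^-$ to at most $w_1$, so $\Lambda^-\to0$. By (20) and Lemma 4,
$$\|\check{\mathbf\Sigma}-\hat{\mathbf S}\|=\Psi(\kappa_\infty x)+o_P(1).$$

## III. RESULTS FOR RANDOM TEXTURES

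Assume (A1)–(A3). Let $\tau_1,\tau_2,\dots$ be a single i.i.d. sequence of positive variables with mean one, independent of the $\mathbf x_i$. By the law of large numbers, (A4) holds almost surely with deterministic $\tau_-$ and $\pi_0$. The theorems therefore apply conditionally on the textures.

### A. Convergence and the Detection Threshold

The order estimate of [1] counts the eigenvalues of $\check{\mathbf\Sigma}$ above
$$t=\frac{\phi_\infty(1+\sqrt c)^2}{\gamma(1-c\phi_\infty)}.$$

**Corollary 1.** *(a) The norm $\|\check{\mathbf\Sigma}-\hat{\mathbf S}\|$ tends to zero a.s. if and only if $\mathbb E[\tau\log(1+\tau)]<\infty$.*

*(b) It tends to zero in probability if and only if $x\log x\;\mathbb P(\tau>x)\to0$ as $x\to\infty$.*

*(c) Whether or not these conditions hold, $\limsup\,(\lambda_{\max}(\check{\mathbf\Sigma})-t)\le0$ a.s.*

*Proof.* Condition (1) is equivalent to $\tau_n\log n/n\to0$. By the two Borel–Cantelli lemmas, this holds a.s. exactly when $\sum_n\mathbb P(\tau>\varepsilon n/\log n)<\infty$ for all $\varepsilon>0$. This is the moment condition in (a).

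Theorem 2(a) holds along every subsequence. By the subsequence criterion, convergence in probability is thus equivalent to (1) holding in probability. The latter means that $N\,\mathbb P(\tau>\varepsilon N/\log N)\to0$ for all $\varepsilon>0$, which gives (b).

For (c), $\check{\mathbf C}$ dominates the estimator built with the textures $\min(\tau_i,M)$. By Theorem 1, that estimator equals $\mathbb E[\min(\tau,M)]\mathbf C+o(1)$. Letting $M\to\infty$ gives $\limsup\|\mathbf A\|\le1$. Hence $\|\check{\mathbf\Sigma}\|\le\|\hat{\mathbf S}\|+o(1)$. It remains to use $a_i\le\phi_\infty/(\gamma(1-c_N\phi_\infty))$ and $\limsup\|\mathbf X\|^2/N\le(1+\sqrt c)^2$. □

For example, a tail of order $1/(x\log^2x)$ has finite mean and gives convergence in probability, but not almost sure convergence. The almost sure statement of [1] therefore needs an additional hypothesis. By (c), its threshold nevertheless remains an asymptotic upper bound for the noise eigenvalues.

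### B. Light and Heavy Tails

**Corollary 2.** *Suppose also that $u$ is regular and $\sum_{k\ge1}\sqrt k\,|f_k|<\infty$.*

*(a) If $\mathbb E[\tau^2\log(1+\tau)]<\infty$, then*
$$\sqrt{\frac N{\log N}}\;\frac{\|\check{\mathbf\Sigma}-\hat{\mathbf\Sigma}\|}{\Gamma}\to\kappa_2\sqrt{2\,\mathbb E[\tau^2]}\quad\text{in probability.}$$
*If $c<c_*$, the same holds with $\hat{\mathbf S}$ in place of $\hat{\mathbf\Sigma}$.*

*(b) If $\mathbb P(\tau>x)\sim(x_0/x)^\alpha$ with $1<\alpha<2$, then for every $z>0$,*
$$\mathbb P\left(\frac{N^{1-1/\alpha}}{\log N}\,\frac{\|\check{\mathbf\Sigma}-\hat{\mathbf S}\|}{\kappa_\infty x_0\Gamma}\le z\right)\to\exp(-z^{-\alpha}).$$

*Proof.* In both cases (1) holds a.s., so (22) applies. By (3), $b\le K|\bar\tau-1|+K/\sqrt N$.

In case (a), the Borel–Cantelli lemma gives $\max_i\tau_i=o(\sqrt{N/\log N})$. Also $N\|\mathbf w\|_2^2\to\mathbb E[\tau^2]$ and $b=O_P(N^{-1/2})$. The first term of (4) dominates, and Theorem 2 gives the result.

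In case (b), $\max_i\tau_i/(x_0N^{1/\alpha})$ converges in law to the stated Fréchet distribution. The stable limit theorem shows that $\|\mathbf w\|_2$ and $|\bar\tau-1|$ are $O_P(N^{1/\alpha-1})$. Thus $\Lambda^+=(1+o_P(1))\kappa_\infty\|\mathbf w\|_\infty L$ and $b=o_P(\delta)$. Since $N^{-1}\sum_i\tau_i^2\to\infty$ a.s., the maximum in (21) equals $W$ for large $N$. □

Case (b) includes Student-t noise whose inverse gamma texture has shape parameter $\alpha\in(1,2)$. For such noise, the largest texture governs the error through the whitening step, even though the M-estimator gives that observation a bounded weight.

## IV. CONCLUSION AND PERSPECTIVES

For source-free CES noise satisfying (A1)–(A4), the Toeplitz-whitened Maronna estimator approaches its weighted sample covariance equivalent exactly when the largest texture is $o(N/\log N)$. Up to and including that scale, the cost of whitening is the deterministic term $W$, to first order in probability and up to the bias. For regular weight functions, this cost combines with the error for known $\mathbf C$ by taking a maximum.

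When the textures have bounded mean square and $c\ge c_*$, we bound the second term of that maximum but do not evaluate it. The proofs also use the absence of sources, the rotational invariance of the speckle and the positivity of the spectral density. Extending the formula to data containing sources, and to the robust whitening matrices of [5], [6], would allow the available order selection methods to be compared quantitatively.

## REFERENCES

[1] E. Terreaux, J.-P. Ovarlez, and F. Pascal, "New model order selection in large dimension regime for complex elliptically symmetric noise," in *Proc. EUSIPCO*, 2017.

[2] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, pp. 51–67, 1976.

[3] R. Couillet, F. Pascal, and J. W. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," *J. Multivariate Anal.*, vol. 139, pp. 56–78, 2015.

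[4] R. Couillet, "Robust spiked random matrices and a robust G-MUSIC estimator," *J. Multivariate Anal.*, vol. 140, pp. 139–161, 2015.

[5] E. Terreaux, J.-P. Ovarlez, and F. Pascal, "Robust model order selection in large dimensional elliptically symmetric noise," arXiv:1710.06735, 2017.

[6] E. Terreaux, E. Jay, F. Pascal, and J.-P. Ovarlez, "A robust framework for model order selection in correlated large-dimensional CES noise," arXiv:2606.06426, 2026.

[7] J. Vinogradova, R. Couillet, and W. Hachem, "Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection," *IEEE Trans. Signal Process.*, vol. 63, pp. 4903–4913, 2015.

[8] P. Tian and J. Yao, "Ratio-consistent estimation for long range dependent Toeplitz covariance with application to matrix data whitening," arXiv:2006.02070, 2020.

[9] H. Xiao and W. B. Wu, "Covariance matrix estimation for stationary time series," *Ann. Statist.*, vol. 40, pp. 466–493, 2012.

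[10] T. Zhang, X. Cheng, and A. Singer, "Marchenko–Pastur law for Tyler's M-estimator," arXiv:1401.3424, 2014.

[11] E. Romanov, G. Kur, and B. Nadler, "Tyler's and Maronna's M-estimators: Non-asymptotic concentration results," arXiv:2206.10167, 2022.

[12] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Ann. Probab.*, vol. 41, pp. 4050–4079, 2013.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[15] U. Haagerup and S. Thorbjørnsen, "Random matrices with complex Gaussian entries," *Expo. Math.*, vol. 21, pp. 293–337, 2003.

[16] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[17] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[18] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, pp. 253–263, 2008.
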